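# Linearity of Euclidean Embeddings in Semi-Inner-Product Space: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a semi-norm to the norm of a reproducing kernel Hilbert space is a flexible way to encode invariance. Ma, Ganapathiraman, Yu and Zhang (2020) embedded the resulting space in $\mathbb R^d$. They proved that their embedding is linear when the underlying kernel features are lossless, and that it preserves sums and duality pairings up to $O(\sqrt\epsilon)$ when the features have error $\epsilon$. In this work, we derive both theorems from a *single* inequality, whose proof uses only the Pythagorean theorem and the fact that a convex function lies above its tangent. Under the same hypotheses, the argument improves the error to $O(\epsilon)$ with explicit constants, and this order is optimal.

## 1 Introduction

Invariance is a central prior in representation learning, and kernel methods can often impose it through convex optimization. Averaging features over a group is one way to do so (Mroueh et al., 2015; Raj et al., 2017), but it needs a group. Warping the norm of a reproducing kernel Hilbert space (RKHS) is another (Ma et al., 2019), but it needs a quadratic penalty.

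The most related work is Ma et al. (2020), who allowed the penalty to be a semi-norm. This turns the RKHS into a semi-inner-product (s.i.p.) space (Lumer, 1961; Giles, 1967). Starting from a linear feature map $T$, they defined an embedding $\iota$ by placing a linear map between two nonlinear duality maps. Their main result says that the nonlinearities cancel: exactly when $T$ is lossless (their Section 4.1), and up to $O(\sqrt\epsilon)$ when it is inexact (their Section 4.2).

To our knowledge, the original proofs are the only ones available, and they treat the two cases separately. The exact case passes through five lemmas on norms, pairings, unit balls and polar operators. The inexact case introduces an auxiliary optimization problem, compares it with two others in separate perturbation steps, and uses a further theorem to exchange objective and constraint.

Our goal is to replace both proofs with one elementary argument. Our first contribution is to observe that $\iota(f)$ is a *penalized orthogonal projection* of $f$. Comparing it with the ordinary projection $Tf$ bounds their distance by a second difference of the squared penalty (Section 3). The exact theorem follows because this second difference vanishes, and the inexact theorem follows from the triangle inequality. No lemma of Ma et al. (2020) is used.

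Secondly, the shorter proof gives the stronger rate $O(\epsilon)$, which cannot be improved in general (Section 3.2). Finally, the same inequality gives an $O(\epsilon^2)$ rate for smooth mixup penalties, and it covers nonsmooth and asymmetric penalties (Sections 4 and 5). These additions are not needed for the main proof, which consists of Section 3 and the first proof in Appendix A.

## 2 Preliminaries

Let $\mathcal H$ be a real RKHS with kernel $k$, and write $k_x:=k(\cdot,x)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of both $\mathcal H$ and $\mathbb R^d$.

### 2.1 Existing works on subspace approximation

Comparing a minimizer over a subspace with a convenient competitor is the classical idea behind the lemma of Céa (1964); see Ovcharova (2012) for a nonsmooth version. Problem (5) below is the generalized projection of Alber (1996), and the function $D$ in (6) is a divergence in the sense of Bregman (1967). Bounding such a divergence by a symmetric second difference is a standard device in the study of smooth convex functions (see Borwein and Vanderwerff, 2010). Muga and van der Zee (2018) analyzed duality maps restricted to subspaces, and Li et al. (2020) related kernel warping to proximal maps.

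We also keep two ideas from Appendix B of Ma et al. (2020): expressing the duality map through the gradient of the squared penalty, and deducing the error bounds from an estimate on $\iota(f)-Tf$. The simplification lies in how that estimate is obtained.

### 2.2 Semi-inner-product spaces

Fix a nonempty, bounded, symmetric set $S\subseteq\mathcal H$, and let

$$
R(f):=\sup_{s\in S}\langle f,s\rangle,\qquad \|f\|_{\mathcal B}^2:=\|f\|^2+R(f)^2. \tag{1}
$$

Every lower semicontinuous semi-norm $R$ has this form (Hörmander, 1954). Denote the renormed space by $\mathcal B$. Then $\|f\|\le\|f\|_{\mathcal B}\le C\|f\|$, where $C^2:=1+\sup_{s\in S}\|s\|^2$. The following is part of the definition of an s.i.p. space in Ma et al. (2020).

**Assumption 1.** The norm $\|\cdot\|_{\mathcal B}$ is Gâteaux differentiable away from $0$.

As the two norms are equivalent, $\mathcal B$ and $\mathcal H$ have the same continuous linear functionals. We therefore identify each element of $\mathcal B^*$ with its Riesz representer in $\mathcal H$, so that the duality pairing $\langle f;g^*\rangle$ is simply $\langle f,g^*\rangle$.

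The duality map $j$ sends $f$ to the gradient $f^*$ of $\frac12\|\cdot\|_{\mathcal B}^2$ at $f$. In particular $(\alpha f)^*=\alpha f^*$ for $\alpha\in\mathbb R$. For $t>0$, convexity and the triangle inequality give

$$
2t\langle h,f^*\rangle\le\|f+th\|_{\mathcal B}^2-\|f\|_{\mathcal B}^2\le 2t\|f\|_{\mathcal B}\|h\|_{\mathcal B}+t^2\|h\|_{\mathcal B}^2 .
$$

Dividing by $t$, letting $t\downarrow0$ and taking $h=f^*$, we get

$$
\|f^*\|\le C\|f\|_{\mathcal B}. \tag{2}
$$

The s.i.p. kernel representer $G_x$ is defined by requiring that $G_x^*$ be evaluation at $x$. In our notation, $G_x^*=k_x$.

## 3 Euclidean Embedding as Penalized Projection

We first recall the construction of Ma et al. (2020). A bounded linear map $T:\mathcal H\to\mathbb R^d$ induces a norm on $\mathbb R^d$ and a dual norm:

$$
\|v\|_{\tilde{\mathcal B}}^2:=\|v\|^2+\Big(\sup_{s\in S}\langle v,Ts\rangle\Big)^2,\qquad 
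\|a\|_{\tilde{\mathcal B}^*}:=\max_{\|v\|_{\tilde{\mathcal B}}\le1}\langle v,a\rangle . \tag{3}
$$

The dual embedding is specified by $\iota^*(\sum_i\alpha_iG_{x_i}^*):=\sum_i\alpha_iTk_{x_i}$ and extended by continuity. Since $G_x^*=k_x$ and the $k_x$ span a dense subspace, this says that $\iota^*=T$. So $\iota^*$ is well defined and linear. The primal embedding is

$$
\iota:=\tilde\jmath^{-1}\circ\iota^*\circ j,\qquad\text{where}\quad
\tilde\jmath^{-1}(a):=\|a\|_{\tilde{\mathcal B}^*}\cdot\operatorname*{argmax}_{\|v\|_{\tilde{\mathcal B}}\le1}\langle v,a\rangle \tag{4}
$$

and $\tilde\jmath^{-1}(0):=0$. For $a\neq0$ the maximizer is unique by strict convexity.

Both of their theorems concern the following class of maps, which includes the Nyström approximation.

**Definition 1.** $T$ is a *subspace embedding* if it maps a subspace $V\subseteq\mathcal H$ isometrically onto $\mathbb R^d$ and vanishes on $V^\perp$.

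Fix such a $T$, and use the isometry to identify $\mathbb R^d$ with $V$. Then $T$ is the orthogonal projection onto $V$. Hence $\langle v,Th\rangle=\langle v,h\rangle$ for $v\in V$ and $h\in\mathcal H$, and in particular $\|v\|_{\tilde{\mathcal B}}=\|v\|_{\mathcal B}$.

**The embedding as a minimizer.** We have

$$
\iota(f)=\operatorname*{argmin}_{v\in V}\ \big\{\|v\|_{\mathcal B}^2-2\langle v,f^*\rangle\big\}. \tag{5}
$$

Indeed, write $v=te$ with $t\ge0$, $e\in V$ and $\|e\|_{\mathcal B}=1$. The objective becomes $t^2-2t\langle e,Tf^*\rangle$. Optimizing over $e$ and then over $t$ gives (4).

**Completing the square.** The function $R^2=\|\cdot\|_{\mathcal B}^2-\|\cdot\|^2$ is convex, and its gradient at $f$ is $2(f^*-f)$. It lies above its tangent, so

$$
D(h):=R(h)^2-R(f)^2-2\langle h-f,\,f^*-f\rangle\ \ge\ 0\qquad\text{for all }h\in\mathcal H. \tag{6}
$$

Up to a term independent of $v$, the objective in (5) equals

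$$
\|v-f\|^2+D(v). \tag{7}
$$

**Comparing with the projection.** Let $r:=f-Tf$. Then

$$
\begin{aligned}
\|\iota(f)-Tf\|^2
&=\|\iota(f)-f\|^2-\|Tf-f\|^2 &&\text{(Pythagoras)}\\
&\le D(Tf)-D(\iota(f)) &&\text{($\iota(f)$ minimizes (7) over $V$)}\\
&\le D(f-r)+D(f+r) &&\text{($Tf=f-r$ and $D\ge0$).}
\end{aligned}
$$

The linear terms of $D$ cancel in the last sum. We have thus proved the following.

**Theorem 1.** *Let $T$ be a subspace embedding. For every $f\in\mathcal B$, with $r:=f-Tf$,*

$$
\|\iota(f)-Tf\|^2\ \le\ R(f+r)^2+R(f-r)^2-2R(f)^2. \tag{8}
$$

### 3.1 Analysis under Exact Euclidean Embedding

The linearity theorem of Ma et al. (2020) makes two assumptions on $T$.

**Assumption 2** (surjectivity). $T$ maps $\mathcal H$ onto $\mathbb R^d$.

**Assumption 3** (lossless). $T$ preserves inner products.

Together they say that $T$ is a subspace embedding with $V=\mathcal H$. Then $r=0$ and the right-hand side of (8) vanishes, which proves their theorem.

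**Theorem 2.** *Under Assumptions 2 and 3, $\iota=T$. In particular, $\iota$ is linear.*

The five lemmas of the original proof now follow as consequences. Both $\iota$ and $\iota^*$ equal $T$, a bijection that preserves inner products and carries $\|\cdot\|_{\mathcal B}$ to $\|\cdot\|_{\tilde{\mathcal B}}$. So they preserve the pairing, the primal and dual norms, the two unit balls, and the maxima of linear functionals over those balls.

### 3.2 Analysis under Inexact Euclidean Embedding

When $V\ne\mathcal H$, the quality of $T$ is measured by the distance to $V$.

**Definition 2.** A function $f\in\mathcal H$ is *$\epsilon$-approximable* if $\|f-Tf\|\le\epsilon$.

**Theorem 3** (proof in Appendix A). *Let $T$ be a subspace embedding and $f,g\in\mathcal B$. Then $\iota(\alpha f)=\alpha\iota(f)$ for all $\alpha\in\mathbb R$. Suppose further that $f$, $g$ and every $s\in S$ are $\epsilon$-approximable. Put $\rho:=\max\{R(f),R(g)\}$ and $\kappa:=\sqrt{4\rho+2\epsilon^2}$. Then*

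$$
\|\iota(f)-Tf\|\le\kappa\epsilon, \tag{9}
$$

$$
\big|\langle\iota(f),\iota^*(g^*)\rangle-\langle f;g^*\rangle\big|\le(1+\kappa)\,C\|g\|_{\mathcal B}\,\epsilon, \tag{10}
$$

$$
\|\iota(f+g)-\iota(f)-\iota(g)\|\le4\kappa\epsilon. \tag{11}
$$

This contains the approximation theorem of Ma et al. (2020), which has the same hypotheses and $O(\sqrt\epsilon)$ on the right of (10) and (11). The gain has a simple source. The residual $r$ is orthogonal to $V$, so it interacts only with the residuals of the elements of $S$. This makes $R(r)$ at most $\epsilon^2$.

No better order is possible with constants that depend only on bounds for the norms of $f$, $g$ and the elements of $S$.

**Proposition 1** (proof in Appendix B). *For each $\epsilon\in(0,\frac14]$ there are a subspace embedding of $\mathcal H=\mathbb R^3$ and a set $S$ of $\epsilon$-approximable vectors of norm at most $2$ with the following properties. Assumption 1 holds, and the left-hand side of each of (10) and (11) exceeds $\epsilon/2$ for some pair of $\epsilon$-approximable vectors of $\mathcal B$-norm at most $2$.*

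## 4 Application 1: Mixup

Because (8) is a second difference, it benefits from smoothness of the penalty. To model mixup (Zhang et al., 2018), Ma et al. (2020) penalize the $L_p$ norm of the derivative of $f$ along segments between training examples. Averaging over $m$ segments gives

$$
R(f)^2=\frac1m\sum_{i=1}^m\|A_if\|_p^2, \tag{12}
$$

where each $A_i:\mathcal H\to L_p[0,1]$ is bounded and linear.

**Theorem 4** (proof in Appendix A). *Let $R$ have the form (12) with $2\le p<\infty$. Under the hypotheses of Theorem 3, $\|\iota(f)-Tf\|\le\sqrt{2(p-1)}\,\epsilon^2$, and the left-hand sides of (10) and (11) are $O(\epsilon^2)$.*

## 5 Application 2: Structured Multilabel Prediction

To encode implication and exclusion between labels, Ma et al. (2020) build $R$ from maxima of hinge terms such as $[f(x,y_1)-f(x,y_2)]_+$. Such a penalty is continuous, nonnegative and sublinear, so it is the support function of a bounded set containing $0$. In general it is neither symmetric nor differentiable, and it lies outside their analysis. Our argument still applies.

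**Theorem 5** (proof in Appendix A). *Let $S$ be any bounded set containing $0$, and drop Assumption 1. For each $f$, let $f^*=j(f)$ be any subgradient of $\frac12\|\cdot\|_{\mathcal B}^2$ at $f$, and define $\iota$ by (3) and (4). Then Theorem 1 and the bounds (9)–(11) remain valid.*

## 6 Conclusions and Future Work

We showed that the Euclidean embedding of an s.i.p. space is an orthogonal projection with a nonnegative penalty. One comparison with the ordinary projection then gives both exact linearity and approximate linearity at the optimal rate $O(\epsilon)$.

Like the original theorems, the argument concerns subspace embeddings. It would be interesting to find an equally direct analysis for random Fourier or hashed features, which are not orthogonal projections of $\mathcal H$.

# Appendix

## A Proofs

**Proof of Theorem 3.** Each of the three maps composed in (4) commutes with multiplication by real scalars, and hence so does $\iota$.

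Since $r=f-Tf$ is orthogonal to $V$,

$$
R(\pm r)=\sup_{s\in S}\langle\pm r,\,s-Ts\rangle\le\epsilon\|r\|\le\epsilon^2. \tag{13}
$$

Thus $R(f\pm r)\le R(f)+\epsilon^2$, and the right-hand side of (8) is at most $4\rho\epsilon^2+2\epsilon^4=\kappa^2\epsilon^2$. This is (9).

Since $\iota^*=T$ and $\iota(f)\in V$, the left-hand side of (10) equals $|\langle\iota(f)-f,g^*\rangle|$. Now $\|\iota(f)-f\|\le\kappa\epsilon+\epsilon$, so (10) follows from (2).

For $f+g$, the residual has norm at most $2\epsilon$, and $R(f+g)\le2\rho$. So the derivation of (9) applies with $\rho$ and $\epsilon^2$ both doubled, and gives $\|\iota(f+g)-T(f+g)\|\le2\kappa\epsilon$. Combining this with (9) for $f$ and for $g$ yields (11), because $T$ is linear. ∎

**Proof of Theorem 4.** We use the following inequality of Ball et al. (1994): for $2\le p<\infty$ and $a,b\in L_p$,

$$
\|a+b\|_p^2+\|a-b\|_p^2\le2\|a\|_p^2+2(p-1)\|b\|_p^2 .
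$$

Take $a=A_if$ and $b=A_ir$, and average over $i$. The right-hand side of (8) is then at most $2(p-1)R(r)^2$, and (13) gives the first claim. Applying the same estimate to $g$ and $f+g$ bounds the left-hand side of (11) by $4\sqrt{2(p-1)}\,\epsilon^2$.

For the pairing, write

$$
\langle\iota(f)-f,g^*\rangle=\langle\iota(f)-Tf,g^*\rangle-\langle r,g-Tg\rangle-\langle r,g^*-g\rangle .
$$

The first term is $O(\epsilon^2)$ by the first claim and (2). The second is at most $\epsilon^2$ in absolute value. For the third, the tangent inequality (6) at $g$ gives

$$
\pm2\langle r,g^*-g\rangle\le R(g\pm r)^2-R(g)^2\le2\rho\epsilon^2+\epsilon^4. \qquad ∎
$$

**Proof of Theorem 5.** Both $R$ and $\|\cdot\|_{\mathcal B}$ remain nonnegative, positively homogeneous and subadditive. With the exception of (6), the derivations of (2), (5) and (8)–(11) use neither symmetry nor differentiability, only these properties and the subgradient inequality. So it suffices to prove $D\ge0$.

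The subgradient inequality for $f^*$ reads $\|h-f\|^2+D(h)\ge0$ for all $h$. Apply it at $f+t(h-f)$ with $t\in(0,1]$. Since $D$ is convex and $D(f)=0$, we obtain $t^2\|h-f\|^2+tD(h)\ge0$. Divide by $t$ and let $t\downarrow0$. ∎

## B Optimality of the Rate

**Proof of Proposition 1.** Let $V=\operatorname{span}\{e_1,e_2\}\subset\mathbb R^3$. For $p\in(1,2]$ with conjugate exponent $q$, take

$$
S=\{ae_1+b\epsilon(e_2+e_3):|a|^q+|b|^q\le1\},\qquad R(x)=\big\|\big(x_1,\ \epsilon(x_2+x_3)\big)\big\|_p .
$$

The elements of $S$ are $\epsilon$-approximable and have norm at most $2$. Assumption 1 holds because $\|\cdot\|_p^2$ is differentiable.

Let $f=(1,-\epsilon,\epsilon)$, so that $f^*=f+e_1$. By (5), $u:=\iota(f)$ minimizes

$$
L(v)=\|v\|^2+R(v)^2-4v_1+2\epsilon v_2\qquad\text{over }v\in V.
$$

With $\theta:=2^{1/p-1}$, we have $R(v)\ge\theta(|v_1|+\epsilon|v_2|)\ge\theta(v_1-\epsilon v_2)$ on $V$. Together with $R^2\ge2R-1$, this gives

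$$
L(v)\ge\|v-e_1\|^2-2-2(1-\theta)(v_1-\epsilon v_2).
$$

Since $L(u)\le L(e_1)=-2$, it follows that $\|u-e_1\|^2\le2(1-\theta)(1+2\|u-e_1\|)$. Hence $u\to e_1$ as $p\downarrow1$.

*Pairing.* Take $g=e_2$, for which $g^*=e_2+\epsilon^2(e_2+e_3)$. As $p\downarrow1$, the error $\langle u-f,g^*\rangle$ tends to $\langle\epsilon(e_2-e_3),g^*\rangle=\epsilon$.

*Additivity.* Take the pair $Tf$ and $r=\epsilon e_3$, whose sum is $f$. Theorem 1 gives $\iota(Tf)=Tf$ and $\|\iota(r)\|^2\le2R(r)^2=2\epsilon^4$. Therefore

$$
\|\iota(f)-\iota(Tf)-\iota(r)\|\ \ge\ \|u-Tf\|-\sqrt2\,\epsilon^2\ \longrightarrow\ \epsilon-\sqrt2\,\epsilon^2>\epsilon/2 .
$$

The vectors $f$, $g$, $Tf$ and $r$ are all $\epsilon$-approximable and have $\mathcal B$-norm at most $2$. Any $p>1$ sufficiently close to $1$ therefore proves the claim. ∎
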